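# Analysis of Active Learning at Almost Every Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear separator compares a score $w\cdot x$ with a threshold $b$. In the worst case, an active learner needs $\Omega(1/\varepsilon)$ labels to reach error $\varepsilon$. We show that this barrier disappears once the single number $b$ is generic. In any fixed dimension, for every distribution of bounded support, every weight vector, and almost every threshold, $\mathrm{polylog}(1/\varepsilon)$ labels and $\mathrm{polylog}(1/\varepsilon)/\varepsilon$ unlabeled points suffice. The result extends to polynomial scores and bounded label noise. For a random threshold the guarantee is uniform over distributions, and we prove that the power of the logarithm must then grow with the dimension. Finally, almost every level set of an arbitrary smooth function on the cube can be learned, under any distribution, with $\varepsilon^{-\alpha}$ labels for every $\alpha>0$.

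**Keywords:** active learning, linear separators, label complexity bounds, smoothed analysis

## 1. Introduction

An active learner sees unlabeled data freely and chooses which labels to buy. Dasgupta, Kalai, and Monteleoni (2009) showed that a modified Perceptron needs only $\tilde O(d\log\frac1\varepsilon)$ labels when the data is uniform on the sphere and the separator passes through the origin. They asked which distributions and which kinds of noise allow such savings.

They also recorded the main obstacle. If the separator has an unknown threshold, every learner needs $\Omega(1/\varepsilon)$ labels, even on the sphere (Dasgupta, 2004). In that example the threshold lies just below the largest score, so the positive points form a tiny cap. Lowering the threshold a little makes the example easy.

We ask whether every hard instance is fragile in this way. An adversary chooses a distribution $\mu$ and a *score* $g$ with $|g|\le1$ on the support of $\mu$. A threshold $b$ is then drawn uniformly from $[-1,1]$, and the target is $\mathtt{SGN}(g(x)-b)$. The learner knows none of $\mu$, $g$ and $b$. Neither the data nor the score is perturbed. Thus the data may be discrete or fractal, and the weights may be sparse, tied, or tailored to the data.

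A LOWER BOUND.

One might expect the familiar $O(d\log\frac1\varepsilon)$ bound to return. It does not, because the adversary can place caps at many scales.

**Theorem 1** *Fix $d\ge3$. For every small $\varepsilon$ there is a distribution on the unit ball of $\mathbb R^d$ with the following property. For any learner that requests fewer than $(\log\frac1\varepsilon)^{(d-2)/2-o(1)}$ labels, there is a linear score for which its error exceeds $\varepsilon$ with probability at least $1/56$.*

THE PRUNING STEP.

Our main result is that a power of the logarithm always suffices. Given a pool of unlabeled points, the learner works as follows.

```
List finitely many hypotheses (score, threshold).
Pruning step: for each score, discard a small fraction of the thresholds.
While the remaining hypotheses label the pool in more than one way:
  Query the point that splits these labelings most evenly.
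  Remove the hypotheses that contradict the answer.
```

The difficulty is to prune so that a good split always exists. We treat polynomial scores of degree at most $k$, and write $m=\binom{d+k}{k}$. Linear separators have $k=1$ and $m=d+1$. Throughout, $C$ denotes constants depending only on $d$ and $k$.

**Theorem 2** *Let $X$ be any set of $n$ points in $\mathbb R^d$, let $0<\delta\le\frac12$, and put $\ell=\lceil\log_2(16n/\delta)\rceil$. There is a deterministic strategy that requests at most*
$$C\,\delta^{-d}\,\ell^{\,O(m^2\log m)}$$
*labels and has the following guarantee. Let $g:X\to[-1,1]$ be uniformly within $\delta/(32n)$ of a polynomial of degree at most $k$. Then, with probability at least $1-\delta$ over $b$, the strategy outputs a polynomial of degree at most $k$ whose sign equals $\mathtt{SGN}(g-b)$ at every point of $X$.*

DISTRIBUTIONS AND NOISE.

Theorem 2 leads to a noise-tolerant learner for arbitrary distributions.

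**Theorem 3** *Fix $d$, $k$ and $\eta<\frac12$. There are a constant $A$ and a learner that, given $\varepsilon,\delta\in(0,\frac12]$, uses at most $L=(\frac1\delta\log_2\frac2\varepsilon)^A$ labels and $L/\varepsilon$ unlabeled points, with the following guarantee. For every $\mu$ and every polynomial score of degree at most $k$, there is a set of thresholds of probability at most $\delta$ outside which the learner reaches error $\varepsilon$ with probability at least $1-\delta$.*

*This holds even if labels are flipped independently, with point-dependent probabilities that are at most $\eta$ outside a set of mass $(1-2\eta)\varepsilon/100$.*

Take $\varepsilon=2^{-i}$ and $\delta=i^{-2}$, rescale the score, and apply the Borel–Cantelli lemma. It follows that **for every distribution of bounded support, every weight vector, and almost every threshold, polylogarithmically many labels almost surely suffice for all small $\varepsilon$.**

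The score need not belong to a parametric family.

**Theorem 4** *For every $d$ and $\alpha\in(0,1]$ there is a learner with the following property. Let $\mu$ be any distribution on $[0,1]^d$, let $g$ be any $C^\infty$ function on $[0,1]^d$, and let labels be noiseless. For almost every $b\in\mathbb R$, almost surely for all small $\varepsilon=2^{-i}$, the learner reaches error $\varepsilon$ with at most $\varepsilon^{-\alpha}$ labels.*

Section 4 proves Theorem 1, Section 5 proves Theorem 2, and Section 6 proves Theorems 3 and 4.

## 2. Related Work

Exponential savings for linear separators have generally required assumptions on the data. They are known for homogeneous separators under uniform and log-concave distributions (Dasgupta et al., 2009; Balcan and Long, 2013), and Yan and Zhang (2017) made the Perceptron approach tolerate noise. Friedman (2009) treated smooth parametric problems with smooth densities. Results for smooth boundaries also restrict the density (Castro and Nowak, 2008; Wang, 2011).

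Recently Sharma (2026) obtained nearly optimal label bounds for all distributions that have full support and give no mass to hyperplanes. That learner has no distribution-free bound on unlabeled data. Sharma also shows that dropping the distributional assumptions, or fixing the unlabeled budget, restores the $\Omega(1/\varepsilon)$ bound.

For unrestricted distributions, the closest result is that of Balcan, Hanneke, and Vaughan (2010): $o(1/\varepsilon)$ labels suffice for each fixed target. We obtain a polylogarithmic bound for almost every threshold of each fixed score. Other work uses stronger queries (Kane et al., 2017; Hopkins et al., 2020), or competes with the best strategy for a pool, whose cost may itself be linear (Dasgupta, 2004; Gonen et al., 2013).

Our result does not follow from a bound on the disagreement coefficient. Take data on the curve $(t,t^2,t^3)$, with $t$ uniform and score $t$. Whatever the threshold, another separator can flip any short interval, so the coefficient is $1/\varepsilon$.

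The model is a smoothed analysis (Spielman and Teng, 2004) with one perturbed number, and Theorem 4 is analogous to Sard's theorem. The link between stars and greedy splitting is standard (Hegedűs, 1995; Hanneke and Yang, 2015). Lemma 5 is a version of the eluder dimension bound of Russo and Van Roy (2013). Lemma 6 uses a Ramsey-type extraction, and Lemma 9 drops constraints in the manner of Vaidya's (1996) cutting-plane method. The new point is that large stars cannot occupy many thresholds.

## 3. Preliminaries

The learner draws independent points from $\mu$ and may request the label of any point it has drawn. The error of a classifier is the probability that it differs from the noiseless target. We set $\mathtt{SGN}(0)=1$.

We use the following published results.

1. Any $s\ge1$ polynomials of degree at most $k$ on $\mathbb R^d$ realize at most $Cs^d$ sign vectors (Pollack and Roy, 1993).
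2. If finitely many convex sets in dimension at most $m$ have an intersection of volume $v\in(0,\infty)$, then some $2m$ or fewer of them have an intersection of volume at most $m^{c_0m}v$. Here $m\ge2$ and $c_0$ is an absolute constant (Naszódi, 2016).
3. There are $Q$ positive integers of size at most $Q^{1+o(1)}$ with no three in arithmetic progression (Behrend, 1946).
4. For a class of VC dimension $v$, some rule has expected error at most $2v/n$ from $n$ examples labeled by a member of the class (Haussler et al., 1994). For any target, with probability at least $1-1/n$, every member that is correct on $n$ random examples has error $O(v\log n/n)$ (Blumer et al., 1989).

Given a pool $X$, let $V$ be the space of restrictions to $X$ of polynomials of degree at most $k$, with norm $\|f\|=\max_{x\in X}|f(x)|$. It contains the constants and has dimension at most $m$. Put $B=2^\ell$.

The next two lemmas are proved in the appendix.

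**Lemma 5** *Let $r\ge1$, let $\phi_1,\dots,\phi_E\in V$ have norm at most $4B$, and let $x_1,\dots,x_E\in X$. Suppose that $|\phi_a(x_a)|>2mr$ for all $a$, and $|\phi_c(x_a)|\le r$ whenever $c>a$. Then $E\le m(\ell+2)$.*

**Lemma 6** *Let $I_1,\dots,I_h\subseteq[-R,R]$ be intervals and let $1\le\Delta_i\le R$. Let $f_1,\dots,f_N\in V$ have norm at most $4B$, and suppose the points $x_{a,i}\in X$ satisfy:*

*(i) $\operatorname{dist}(f_a(x_{a,i}),I_i)\ge\Delta_i$ for all $a$ and $i$;*

*(ii) whenever $c<a$, there is an $i$ with $f_c(x_{a,i})\in I_i$.*

*Then*
$$N\le\big(2h(\ell+6)\big)^{h(m+1)}\prod_{i=1}^h C(R/\Delta_i)^d .$$

## 4. A Lower Bound for Random Thresholds

We hide a search problem at each of $Q$ scales. Each scale is hard for about a $1/Q$ fraction of the thresholds, and a progression-free set keeps the scales from interfering.

**Proof** [of Theorem 1] Let $p$ be a large integer, and put $Z=\{1,\dots,p\}^{d-2}$, $Q=2dp^2$ and $\beta=Q^{-3}$. For $z\in Z$, define $v(z)=(z,|z|^2)$ and $\xi(z)=(2z,-1)$. Then
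$$\xi(z)\cdot v(z')=|z|^2-|z-z'|^2,$$
an integer of absolute value at most $Q/2$. Choose progression-free positive integers $a_1<\dots<a_Q\le Q^{1+o(1)}$. Put $\lambda_j=\beta^{2a_j}$, and let $\theta_j(s)$ be $s/\lambda_j$ modulo $Q$.

The points of *level* $j$ and *kind* $z$ are the points $(s,\beta^{a_j}\xi(z))$ with
$$|s|\le\tfrac34,\qquad \theta_j(s)=1-|z|^2,\qquad \theta_h(s)\notin[0,1)\ \text{ for all }h<j .$$
Let $\mu$ be uniform on all these points. Their number is $n\le\exp(Q^{1+o(1)})$.

Draw $z_1,\dots,z_Q$ independently and uniformly from $Z$, and use the score
$$g(s,\xi)=s+\sum_i\beta^{a_i}\,v(z_i)\cdot\xi .$$
On the support, $|g-s|\le Q^{-2}$, so $|g|\le1$.

At a point $x$ of level $j$ and kind $z$, the $i$th term of the sum carries the factor $\beta^{a_i+a_j}$. Its exponent equals $2a_h$ only if $i=j=h$. Terms with a smaller exponent are multiples of $Q\lambda_h$, and terms with a larger one total at most $Q^{-2}\lambda_h$ in absolute value. Hence, up to an error of $Q^{-2}$,
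$$\theta_h(g(x))\approx\theta_h(s)\quad(h\ne j),\qquad \theta_j(g(x))\approx1-|z-z_j|^2. \tag{1}$$

Call $b\in[0,\frac12)$ *$j$-critical* if $\theta_j(b)\in[\frac14,\frac34]$ and, for every $h<j$, the value $\theta_h(b)$ lies outside $[-1,2)$ and more than $4Q^{-2}$ from every integer. These events are disjoint. For $b$ uniform in $[0,\frac12)$, the value $\theta_j(b)$ and the integer parts of the earlier $\theta_h(b)$ are independent and uniform. So, for large $Q$, such a $b$ is critical with probability at least
$$\sum_{j=1}^Q\frac{(1-3/Q)^{j-1}}{2Q}-\frac8Q\ \ge\ \frac17 .$$

Fix a $j$-critical $b$ and all $z_i$ with $i\neq j$. Changing $z_j$ moves the score of a point of level $h\ne j$ by at most $Q^{-2}\lambda_{\min(h,j)}$. By (1), that score is at distance at least $(\frac14-Q^{-2})\lambda_j$ from $b$ if $h>j$, and at least $3Q^{-2}\lambda_h$ if $h<j$. Labels outside level $j$ therefore do not depend on $z_j$.

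For a point $x$ of level $j$ and kind $z$,
$$g(x)/\lambda_j=Q\,t(x)+1-|z-z_j|^2+e(x),$$
where the integer $t(x)$ and the remainder $|e(x)|\le Q^{-2}$ do not depend on $z_j$. Let $t_0=\lfloor b/(Q\lambda_j)\rfloor$. Then $x$ is positive exactly when $t(x)>t_0$, or $t(x)=t_0$ and $z=z_j$.

For each $z$, exactly one solution $s$ of $\theta_j(s)=1-|z|^2$ gives $t(x)=t_0$. This point belongs to the support. Indeed, when $z_j=z$ its score is within $\lambda_j$ of $b$. Thus $|s|\le\frac34$, and by (1), $\theta_h(s)$ is at distance less than $1$ from $\theta_h(b)$ for each $h<j$.

The $|Z|$ possible targets therefore differ from a common labeling at one point each, and these points are distinct. With $q$ requests, a learner labels the whole support correctly with probability at most $(q+1)/|Z|$. If $q+1\le|Z|/2$, its error is at least $1/n$ with probability at least $\frac14\cdot\frac17\cdot\frac12$. By averaging, this holds for some fixed score. Finally, choose $Q=(\log\frac1\varepsilon)^{1-o(1)}$ so that $n<1/\varepsilon$, and note that $|Z|=(Q/2d)^{(d-2)/2}$. ■

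## 5. Pruning the Thresholds

We first discretize. Let $W$ be a $1$-net of the ball of radius $2B$ in $V$, contained in that ball, with $|W|\le(5B)^m$. A *hypothesis* is a pair $(w,t)$ with $w\in W$ and $t\in\{-B,\dots,B-1\}$. We write it as the function $f=w-t$, which has norm at most $3B$. Let $\Omega$ be the set of hypotheses with $|f(x)|\ge3$ for all $x\in X$. For each $w$, this excludes at most $6n$ values of $t$, a fraction less than $\delta/4$.

For $g$ as in Theorem 2, some $w\in W$ satisfies $\|w-Bg\|\le2$. If $(w,\lfloor Bb\rfloor)\in\Omega$, this hypothesis has the same signs as $g-b$.

A *type* is a pair $(D,\sigma)$ with $D\in\{4,8,16,\dots,4B\}$ and $\sigma=\pm1$. There are at most $3\ell$ types. Set
$$s=\lceil c_0m\log_2m\rceil,\qquad J=2m+2s,\qquad E=m(\ell+2)+1,\qquad T=2E,$$
and, for each type,
$$\Lambda=\lceil18DE\ell/\delta\rceil,\qquad R=4mT\Lambda .$$

**Definition 7** *A star of type $(D,\sigma)$ is a nonempty set $S\subseteq\Omega$, together with a tip $x_f\in X$ for each $f\in S$, such that:*

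*(a) there are no $f,f'\in S$ and $x\in X$ with $f(x)>D$ and $f'(x)<-D$;*

*(b) $D/2<\sigma f(x_f)\le D$, and $\sigma f'(x_f)<0$ for every other $f'\in S$.*

*The star is robust if the following holds for every $f\in S$ and $j\in\{1,\dots,T\}$. Whenever $|f|\ge(2j+1)\Lambda$ on a set $Y$ of at most $J$ points, some $f'\in S$ has $|f'|>2j\Lambda$ on $Y$ and $|f'(x_f)|>R$.*

In a robust star, we can exchange $f$ for a member that has a large margin at the tip of $f$, while nearly keeping any $J$ prescribed margins. The proof has four steps.

1. (Lemma 8) Every large star contains a robust star.
2. (Lemma 9) A union of robust stars is sparse in some range of thresholds.
3. (Lemma 10) Hence all large stars can be destroyed by discarding few thresholds of each score.
4. (Lemma 11) Without large stars, a good query always exists.

### 5.1 Analysis of Stars

**Lemma 8** *There is an $N_0\le C\delta^{-d}\ell^{O(m^2\log m)}$ such that every star with more than $N_0$ members contains a robust star of the same type.*

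**Proof** Nonempty subsets of a star are stars. Suppose that none is robust. We can then remove the members one at a time, each with a pair $(j,Y)$ that witnesses the failure of robustness among the members still present.

Keep a fraction at least $1/(T(J+1))$ of the members that share the same $j$ and $|Y|$. List them as $f_1,\dots,f_N$ in reverse order of removal, with witness sets $Y_a$. For $c<a$, either $|f_c(x)|\le2j\Lambda$ at some $x\in Y_a$, or $\sigma f_c(x_{f_a})\in[-R,0]$.

Apply Lemma 6 with $h=|Y|+1$. For each point of $Y_a$, use the interval $[-2j\Lambda,2j\Lambda]$ and the gap $\Lambda$. For the tip, use the interval $\{u:\sigma u\in[-R,0]\}$ and the gap $D/2$. The bound follows from $R/\Lambda\le C\ell$, $R/D\le C\ell^3/\delta$, $J=O(m\log m)$ and $d<m$. ■

For a given type, divide the thresholds into runs of $\Lambda$ consecutive integers, the last possibly shorter. A *block* consists of the hypotheses with one score $w$ and with thresholds in one run.

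**Lemma 9** *Let $U$ be a nonempty union of robust stars of type $(D,\sigma)$. Then some block contains at least one, but fewer than $2DE$, members of $U$.*

**Proof** Suppose instead that every block meeting $U$ contains at least $2DE$ of its members. We will construct a convex body that contains a unit ball but has smaller volume.

For a set $Y\subseteq X$ with signs $y(x)$, let
$$K(Y)=\{v\in V:\ \|v\|\le4B,\ \ y(x)v(x)\ge0\text{ for all }x\in Y\}.$$
We run stages $j=T,T-1,\dots,1$. At the start of stage $j$ we have a hypothesis $f\in U$ and a signed set $Y$ with $|Y|<J$, such that
$$y(x)f(x)\ge(2j+2)\Lambda\qquad\text{for all }x\in Y. \tag{2}$$
Initially $Y$ is empty and $f$ is any member of $U$.

*Moving the threshold.* The block of $f$ contains at least $2DE$ members of $U$. Taking every $2D$th one, we obtain $f_1,\dots,f_E\in U$, ordered so that the constant $\sigma(f_c-f_a)$ is at least $2D$ whenever $c>a$. Each differs from $f$ by less than $\Lambda$, so $y(x)f_a(x)\ge(2j+1)\Lambda$ on $Y$.

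*Moving within a star.* Let $S_a\subseteq U$ be a robust star containing $f_a$, and let $x_a$ be the tip of $f_a$ in it. Robustness gives $\phi_a\in S_a$ with $|\phi_a|>2j\Lambda$ on $Y$ and $|\phi_a(x_a)|>R$. In particular $\phi_a\ne f_a$. Since $\Lambda>D$, properties (a) and (b) determine the signs:
$$y(x)\phi_a(x)>2j\Lambda\ \text{ on }Y,\qquad \sigma\phi_a(x_a)<-R .$$

*Finding a cut.* Apply Lemma 5 with $r=2T\Lambda$, so that $R=2mr$. Because $E>m(\ell+2)$, there are $c>a$ with $|\phi_c(x_a)|>r$. Our ordering gives $\sigma f_c(x_a)>2D$. Property (a) of $S_c$ then forces $\sigma\phi_c(x_a)>r$.

Thus $\phi_a$ and $\phi_c$ have opposite signs at $x_a$, and both have margin greater than $2j\Lambda$ on $Y\cup\{x_a\}$. Add $x_a$ to $Y$ with a sign that at least halves the volume of $K(Y)$. Replace $f$ by whichever of $\phi_a,\phi_c$ has that sign. Now (2) holds with $j-1$ in place of $j$.

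*Dropping constraints.* If $|Y|$ has reached $J$, use Naszódi's theorem to keep at most $2m$ of its points. This multiplies the volume of $K(Y)$ by at most $2^s$ and preserves (2).

Constraints are dropped at most $T/(2s)$ times. After all $T$ stages, the volume of $K(Y)$ is therefore at most $2^{-T/2}=2^{-E}<(4B)^{-m}$ times that of the ball of radius $4B$. This is less than the volume of a unit ball. But the final $f$ has norm at most $3B$ and satisfies $y(x)f(x)\ge2\Lambda\ge1$ on $Y$. So $K(Y)$ contains the unit ball around $f$, a contradiction. ■

**Lemma 10** *There is a set $G\subseteq\Omega$ that contains no star with more than $N_0$ members and that, for every $w\in W$, contains $(w,t)$ for at least a $1-\delta$ fraction of the thresholds $t$.*

**Proof** We treat each type separately. If $\Lambda>B$, then $R>3B$, so no star of this type is robust and we discard nothing.

Otherwise start with $U=\Omega$, and repeat the following until $U$ is empty.

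- If some $f\in U$ lies in no robust star of this type contained in $U$, remove $f$ from $U$ and *keep* it.
- If there is no such $f$, take a block given by Lemma 9. Remove its remaining members from $U$ and *discard* them.

The kept hypotheses contain no robust star of this type, since the first member of such a star to leave $U$ could not have been kept.

Each block is used for discarding at most once, and each score has at most $3B/\Lambda$ blocks. So each score loses at most a fraction $3DE/\Lambda\le\delta/(6\ell)$ of its $2B$ thresholds.

Let $G$ consist of the members of $\Omega$ that are discarded for no type. Each score loses at most a fraction $\delta/4+\delta/2$ in total. By Lemma 8, $G$ contains no star with more than $N_0$ members. ■

### 5.2 Choosing Queries

Put $N_1=6\ell N_0$.

**Lemma 11** *Place nonnegative weights on $G$, and let $y$ be any labeling of $X$. Suppose that at each point, the hypotheses that disagree with $y$ have total weight at most $\tau$. Then the hypotheses that disagree with $y$ somewhere have total weight at most $N_1\tau$.*

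**Proof** For each such $f$, let $x_f$ be a point of disagreement that maximizes $|f(x)|$. Give $f$ the type for which $D/2<\sigma f(x_f)\le D$.

Within one type, draw an arc from $f$ to $f'$ if $f'$ disagrees with $y$ at $x_f$. Every vertex has a loop, and its out-neighbors weigh at most $\tau$. In any subset of positive weight, the weighted averages of in-weight and out-weight are equal. So some vertex of the subset has in-neighbors of weight at most $\tau$ there. Select it, delete all its neighbors, and repeat. Each selection deletes weight at most $2\tau$.

The selected hypotheses form a star. Property (a) holds because each agrees with $y$ wherever its margin exceeds $D$. Property (b) holds because no arc joins two of them. Hence each type has weight at most $2\tau N_0$, and there are at most $3\ell$ types. ■

**Proof** [of Theorem 2] Let $H\subseteq G$ contain one hypothesis for each labeling that $G$ produces. While $|H|\ge2$, apply Lemma 11 with unit weights on $H$ and with $y$ the majority labeling. Some point has a minority of size at least $(|H|-1)/N_1\ge|H|/(2N_1)$. Query a point with the largest minority and remove the inconsistent hypotheses.

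One hypothesis remains after at most $2N_1\ln|\Omega|+1\le C\ell N_1$ queries. It labels $X$ correctly whenever $(w,\lfloor Bb\rfloor)\in G$, where $w$ is the net point chosen for $g$. By Lemma 10, this has probability at least $1-\delta$. ■

## 6. Learning from a Distribution

For Theorem 3, we use the strategy of Theorem 2 only to produce a short list of candidates. This costs no labels. Noisy labels are then used to choose among the candidates, by pairwise comparisons like those of Balcan et al. (2010).

**Proof** [of Theorem 3] Put $\kappa=(1-2\eta)/100$, $j_0=\lceil\log_2\frac1\varepsilon\rceil$ and $\delta_1=\delta/(10j_0)$. Stage $j\in\{0,\dots,j_0-1\}$ begins with a classifier $h$ of error at most $e=2^{-j}$ and halves this bound. The first $h$ is arbitrary.

*Generating candidates.* Draw $n=\lceil20m/(\kappa e)\rceil$ points. Form the decision tree of Theorem 2 for this pool and for $\delta_1$, and let $q$ bound its depth. The tree never queries a point twice. Follow every branch on which at most $r=\lceil10ne\rceil$ answers differ from the predictions of $h$. There are at most $(q+1)^r$ such branches, and $r$ is bounded in terms of $m$ and $\eta$ alone. Each branch labels the pool. Convert each labeling into a candidate classifier by the rule of Haussler et al. (1994).

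Call $b$ *exceptional* for this stage if the tree, given noiseless answers, fails with probability greater than $1/10$ over the pool. By Theorem 2 and Markov's inequality, these thresholds have probability at most $10\delta_1$. Their union over all stages has probability at most $\delta$ and does not depend on the noise.

For any other $b$, each of the following has probability at least $9/10$:

- the tree succeeds on noiseless answers;
- $h$ errs on at most $r$ pool points;
- the correctly labeled pool yields a classifier of error at most $\kappa e$.

Repeat the construction $\lceil\log_2(2j_0/\delta)\rceil$ times independently. Except with probability $\delta/(2j_0)$, the combined list contains a candidate $h^*$ of error at most $\kappa e$.

*Comparing candidates.* For each pair of candidates, draw $8u/e$ fresh points. If at least $u$ lie where the two disagree, query the first $u$ of these. Eliminate a candidate if it matches fewer than half of the answers.

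Consider a pair that includes $h^*$, and let $\rho$ be the mass of its disagreement region. By Chernoff's bound, except with probability $\exp(-\Omega(u))$, no comparison occurs if $\rho\le e/16$, and one does occur if $\rho\ge e/4$. If $\rho>e/16$, the points where $h^*$ is wrong or the noise is unrestricted form at most a $32\kappa$ fraction of the region. On the region, the correlation of $h^*$ with the observed label is then at least
$$(1-2\eta)(1-32\kappa)-32\kappa\ \ge\ (1-2\eta)/3 .$$

Take $u=O((1-2\eta)^{-2}\log(Mj_0/\delta))$, where $M$ is the length of the list. By Hoeffding's inequality, except with probability $\delta/(2j_0)$, the candidate $h^*$ survives and eliminates every candidate at distance at least $e/4$ from it. Any survivor then has error at most $e/4+\kappa e\le e/2$.

A union bound over the stages gives the error guarantee. The quantities $q$, $M$, $u$ and $j_0$ are all polynomial in $\frac1\delta\log\frac2\varepsilon$, and $e>\varepsilon$, which gives both resource bounds. ■

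For Theorem 4, it is essential that the power of $1/\delta$ in Theorem 2 does not grow with the degree.

**Proof** [of Theorem 4] Dividing $g$ and $b$ by a positive constant changes no label. So it suffices to treat $|g|\le1$ and $b\in[-1,1]$. Put $a=\alpha/(3d(d+1))$ and $k=\lceil2/a\rceil$.

For $\varepsilon=2^{-i}$, draw $n=\varepsilon^{-2}$ points and divide $[0,1]^d$ into $P=\lceil n^a\rceil^d$ equal cubes. Run the strategy of Theorem 2 in each occupied cube, with $\delta=1/(i^2P)$. On each cube, $g$ is within $O_g(n^{-a(k+1)})=O_g(n^{-2})$ of a Taylor polynomial of degree $k$. Since $P=O(n^{1/6})$, this is below $\delta/(32n)$ for large $i$. So the whole sample is labeled correctly except with probability $i^{-2}$.

For large $i$, the number of labels is at most
$$P\cdot C(i^2P)^d\,i^{O(1)}=\varepsilon^{-2\alpha/3}\,i^{O(1)}\le\varepsilon^{-\alpha}.$$

The output is a polynomial threshold function on each cube, taken to be constant on empty cubes. This class has VC dimension at most $mP$. Except with a further probability $1/n$, the error is therefore $O(mP\log n/n)\le\varepsilon$. The failure probabilities are summable in $i$, so the Borel–Cantelli lemma and Fubini's theorem complete the proof. ■

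## 7. Discussion and Conclusions

In fixed dimension and on bounded data, polynomial lower bounds for actively learning linear separators depend on a finely tuned threshold. The same conclusion holds for small perturbations. If $b$ is uniform on a subinterval of length $\gamma$, we apply Theorem 2 with $\delta\gamma/2$ in place of $\delta$. An inverse polylogarithmic perturbation is thus enough for a polylogarithmic label bound.

| Result | Distribution | Target | Labels |
|---|---|---|---|
| Dasgupta et al. (2009) | Uniform | Homogeneous | $\tilde O(d\log\frac1\varepsilon)$ |
| Balcan and Long (2013) | Isotropic log-concave | Homogeneous | $\tilde O(d\log\frac1\varepsilon)$ |
| Sharma (2026) | Full support, hyperplanes null | Any | $\tilde O(d\log\frac1\varepsilon)$ |
| Dasgupta (2004) | Worst case | Worst case | $\Omega(1/\varepsilon)$ |
| Balcan et al. (2010) | Any | Any fixed target | $o(1/\varepsilon)$ |
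| Theorem 2 | Any bounded | Any weights, random threshold | $(\log\frac1\varepsilon)^{O(d^2\log d)}$ |
| Theorem 1 | Worst case, bounded | Worst weights, random threshold | at least $(\log\frac1\varepsilon)^{(d-2)/2-o(1)}$ |

*Table 1: Label bounds for linear separators, for fixed $d\ge3$ and constant confidence. Theorem 2 is applied to a pool of $\tilde O(d/\varepsilon)$ points.*

These results concern label complexity only. Unlike the modified Perceptron, our learner stores its pool, and we make no claim that it is computationally efficient. Three questions remain.

1. What is the correct power of $\log\frac1\varepsilon$? It lies between $\Omega(d)$ and $O(d^2\log d)$.
2. The distribution in Theorem 1 depends on $\varepsilon$. For a fixed distribution and unlimited unlabeled data, do $O(\log\frac1\varepsilon)$ labels suffice at almost every threshold of every score?
3. Can a Perceptron-like streaming algorithm attain the guarantee of Theorem 3?

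## Appendix A. Proofs of Lemmas 5 and 6

**Proof** [of Lemma 5] Let
$$K_a=\{v\in V:\ \|v\|\le4B,\ |v(x_i)|\le r\text{ for all }i<a\}.$$
This symmetric convex body contains $\pm\phi_a$. Among its sections on which $v(x_a)$ is constant, the central one is the largest, by Brunn's theorem. Moreover, $K_a$ contains the two cones over that section with apexes $\pm\phi_a$. Comparing these cones with the slab $|v(x_a)|\le r$ gives
$$\frac{\operatorname{vol}K_{a+1}}{\operatorname{vol}K_a}\le\frac{mr}{|\phi_a(x_a)|}<\frac12 .$$
Since $K_{E+1}$ contains the unit ball, $2^E\le(4B)^m$. ■

**Proof** [of Lemma 6] We repeatedly shrink a set $\mathcal A$ of indices, initially $\{1,\dots,N\}$. Call the values $i\in\{1,\dots,h\}$ *colors*. Each color has a list of *pivots* in $V$, initially empty, and is either open or closed. We maintain three properties, all of which survive when $\mathcal A$ shrinks.

1. Each pivot $p$ of color $i$ satisfies $p(x_{a,i})\in I_i$ for all $a\in\mathcal A$.
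2. If $i$ is open, the distances from the $f_a$, $a\in\mathcal A$, to the span of its pivots exceed $1/8$ and are within a factor of two of each other.
3. If $i$ is closed, then $f_c(x_{a,i})\notin I_i$ for all $a,c\in\mathcal A$.

*Refreshing a color $i$.* Divide $\mathcal A$ according to the distance from $f_a$ to the span of the pivots of $i$. Use the class $[0,\frac18]$ and the $\ell+5$ dyadic classes covering $(\frac18,4B]$, and keep the largest class. If it is dyadic, the color is open and Property 2 holds. Otherwise we close the color, as follows.

Let its pivots be $p_1,\dots,p_u$, and let $\rho_j$ be the distance from $p_j$ to $L_{j-1}=\operatorname{span}(p_1,\dots,p_{j-1})$. Pivots will always be taken from the current $\mathcal A$ while their color is open. So $\rho_j>\frac18$, and all later pivots and all remaining $f_c$ are within $2\rho_j$ of $L_{j-1}$.

For $c\in\mathcal A$, write $f_c=\sum_j\lambda_jp_j+e$ with $\|e\|\le\frac18$. Taking distances to $L_{j-1}$ gives
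$$|\lambda_j|\,\rho_j\le3\rho_j+2\rho_j\sum_{j'>j}|\lambda_{j'}| .$$
Backward induction on $j$ yields $\sum_j|\lambda_j|\le4^u\le4^m$.

Divide $[-R,R]$ into at most $CR/\Delta_i$ intervals of length at most $\Delta_i/(2\cdot4^m)$. Group the indices $a\in\mathcal A$ according to the intervals containing $p_1(x_{a,i}),\dots,p_u(x_{a,i})$; these values lie in $[-R,R]$ by Property 1. The group of $a$ is determined by the signs at $x_{a,i}$ of at most $CR/\Delta_i$ polynomials of degree at most $k$. So there are at most $C(R/\Delta_i)^d$ groups. Keep the largest. For $a$ and $c$ in this group,
$$|f_c(x_{a,i})-f_c(x_{c,i})|\le\tfrac14+\tfrac12\Delta_i<\Delta_i .$$
With hypothesis (i), this gives Property 3.

*The process.* First refresh every color. Then, while $|\mathcal A|\ge2$, let $c$ be the smallest index in $\mathcal A$. By (ii), every other $a\in\mathcal A$ has a color $i$ with $f_c(x_{a,i})\in I_i$, and this color is open by Property 3. Remove $c$ and keep the indices with the most frequent color $i$. They form at least a $1/(2h)$ fraction of $\mathcal A$. Add $f_c$ to the pivots of $i$, and refresh $i$.

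The pivots of each color are linearly independent, so the process ends after at most $hm$ rounds, with $|\mathcal A|=1$. There are at most $h(m+1)$ refreshes, and each color is closed at most once. Multiplying the factors lost at these steps gives the bound on $N$. ■
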